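\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}
\title{Online Influence Maximization with Per-User Corruption Budgets:\\ Exact Regret Exponents on Subcritical Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the regret bound of Cheng, Nourani-Koliji and Maghsudi for online influence maximization with corrupted users can be improved. Their bound is additive in $\sqrt T$ and the per-user budget $C$, with coefficients that grow with the network. We fix the feature dimension (at least two) and the number of seeds, and let $1\le C\le T$ be known. We assume out-degrees at most $\Delta$ and edge probabilities at most $\bar p<1/\Delta$, so that uncorrupted cascades have bounded expected size. If users must commit their corruption before each cascade, we remove the dependence on the network. If they may spend it when activated, we prove that no network-independent bound of order $\sqrt T+C$ exists. Up to powers of $\log T$, the minimax regret over these networks is then
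\[
\sqrt T+\bigl(C^{1-r}T^{r}\bigr)^{\frac{2}{2+r}}+\bigl(CT^{r}\bigr)^{\frac1{1+r}},
\qquad r=\frac{\log\Delta}{\log(1/\bar p)}.
\]
In particular, unit budgets rule out $\tilde O(\sqrt T)$ regret exactly when $\bar p>\Delta^{-3/2}$. The rate comes from a lower bound that holds on disjoint copies of any graph with in- and out-degrees at most $\Delta$, and from an algorithm that matches this bound for complete trees and vertex-transitive graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}
Influence maximization (IM) asks for a few users of a social network, the seeds, from whom a product or a message spreads as widely as possible \cite{kempe}. In the independent cascade (IC) model, each activated user has one chance to activate each follower, with a probability attached to the connecting edge. Online influence maximization (OIM) is the version in which these probabilities are learned over $T$ campaigns. When they are linear in $d$ known edge features, the number of unknowns does not grow with the network \cite{wen}.

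Cheng, Nourani-Koliji and Maghsudi \cite{cheng} added corrupted users to this model. In round $t$, a corrupted user $u$ shifts the probabilities of all its out-edges by $c_{u,t}$. The budget is \emph{per user}: $\sum_t|c_{u,t}|\le C$ for each $u$, with no limit on the number of corrupted users. For $n$ users, they state the regret bound
\begin{equation}\label{eq:source}
O\bigl(dBE^*\sqrt T\log(nT)+BE^*E^cCd\log(nT)\bigr).
\end{equation}
Here $B$ is the largest number of users that one user can reach. With $K$ seeds, $E^*$ counts the edges of the $K$ largest components, and $E^c$ sums, over these components, the largest number of edges downstream of one user.

These three quantities describe how far a cascade can possibly go. A typical cascade may be much smaller. For example, in the 50-node and Facebook experiments of \cite{cheng}, the number of edges per user times the mean edge probability is about $0.41$ and $0.34$. One might hope that, when cascades die out quickly, \eqref{eq:source} improves to $\tilde O(\sqrt T+C)$ regardless of the size of the network. For fixed $d$, the lower bounds for corrupted linear bandits \cite{bogunovic,he} do not exclude this.

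We show that the answer depends on when users pay, which \cite{cheng} does not specify. We call corruption \emph{committed} if it is fixed and charged before the cascade starts, and \emph{reactive} if a user decides upon being activated. Under reactive corruption, distant users matter collectively, yet each is activated so rarely that its budget outlasts the horizon. The learner can expose them only by seeding near them, at the cost of playing poor seeds.

Our contributions are listed below. They assume out-degrees at most $\Delta$, edge probabilities at most $\bar p<1/\Delta$, and a known budget $1\le C\le T$. The parameters $\Delta$, $\bar p$, $K$ and $d\ge2$ are fixed, and ``matches'' means up to powers of $\log T$.
\begin{itemize}
\item For every graph whose in-degrees are also at most $\Delta$, we prove a regret lower bound on $2K$ disjoint copies of it under reactive corruption (Theorem~\ref{thm:lower}). The bound is an explicit function of the probabilities with which the most influential user reaches the others. The corrupted users need no coordination and no knowledge of the learner.
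\item We give an algorithm whose regret is bounded by the same function, maximized over users (Theorem~\ref{thm:upper}). With an exact offline oracle, it matches the lower bound for complete trees and all vertex-transitive graphs.
\item We deduce the worst-case rate displayed in the abstract (Theorem~\ref{thm:rate}). We also show that, under reactive corruption, an additive bound such as \eqref{eq:source} must keep a factor nearly linear in $E^c$, even on forests with bounded expected spread (Corollary~\ref{cor:Ec}).
\item For committed corruption, we obtain regret $\tilde O(\sqrt T+C)$ on all these networks (Theorem~\ref{thm:commit}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:method} describes the attack and the algorithm. Section~\ref{sec:analysis} states the bounds, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusion} discusses their limits. Proofs are in the Appendix.

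\section{Related Work}\label{sec:related}
We draw on two lines of research.

\subsection{IM Related Work}
Reference \cite{kempe} poses IM as a submodular maximization problem and gives the live-edge description of the IC model that we use. References \cite{chen,wang} treat OIM as a combinatorial bandit with probabilistically triggered arms, and \cite{wen} introduces linear edge features. Our Lemma~\ref{lem:basic}(b) is a subcritical form of the smoothness inequalities of \cite{wang,wen}. Lugosi \textit{et al.} \cite{lugosi} learn influential nodes of subcritical and supercritical random graphs from local observations. These works have no corruption. Our bounds depend on the summability of connection probabilities, a property studied in percolation theory \cite{hutchcroft}.

\subsection{Bandits with Corruption Related Work}
Reference \cite{lykouris} introduces corrupted stochastic bandits, and \cite{gupta} makes the cost of corruption additive. For linear bandits with a \emph{total} budget $C$, the minimax regret is $\tilde\Theta(d\sqrt T+dC)$ when the adversary sees the action \cite{bogunovic,he}, and $\tilde\Theta(d\sqrt T+\sqrt dC)$ when it does not \cite{liu}. Reference \cite{di} studies the first kind of adversary in adversarial linear bandits. Our two timings resemble this distinction, although both of our adversaries see the seeds. Here the timing changes the exponent of $T$.

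Corrupted combinatorial and cascading bandits are studied in \cite{xu,xie,ghaffari}, and attacks on combinatorial bandits in \cite{bala}. Dong \textit{et al.} \cite{dong} give each arm its own manipulation budget and obtain a cost proportional to the number of arms. The closest work is \cite{cheng}. We use its model but none of its theorems, and we know of no published lower bound specific to that model.

Several tools are borrowed. Spending corruption to make two environments look alike is the usual lower-bound device \cite{lykouris,bogunovic}, and charging for informative actions comes from partial monitoring \cite{cesa}. The algorithm combines barycentric spanners \cite{awerbuch}, rare switching \cite{abbasi}, and the weighted regression of \cite{he}, which \cite{cheng} brought to OIM.

\section{Problem Setup}\label{sec:setup}
\subsection{Notation}
We write $\|x\|_M=\sqrt{x^\top Mx}$ and $(a)_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\Delta$, $\bar p$ and $K$. A tilde also hides powers of $d$ and $\log T$. No hidden factor depends on the graph or on $C$.

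\subsection{Influence Maximization}
The network $\G=(\mathcal V,\mathcal E)$ is a finite directed graph without loops or parallel edges. Give each edge an independent uniform variable $\xi_e\in[0,1]$. For $Q\in[0,1]^{\mathcal E}$, edge $e$ is \emph{$Q$-live} if $\xi_e\le Q(e)$. Let $\Rc_Q(S)$ be the set of users reachable from $S$ along $Q$-live edges, including $S$ itself. The spread is $f_Q(S)=\E|\Rc_Q(S)|$. It is monotone in $Q$ and satisfies $f_Q(S)\le\sum_{s\in S}f_Q(s)$. We often use that the event $u\in\Rc_Q(S)$ is independent of the variables on the out-edges of $u$.

\begin{assumption}[Linear and subcritical]\label{ass:main}
The true probabilities $P=(p(e))_e$ satisfy $p(e)=x_e^\top\theta\in[0,\bar p]$. The features $x_e\in\mathbb R^d$ are known, $\theta$ is unknown, and $\|x_e\|_2,\|\theta\|_2\le1$. Out-degrees are at most an integer $\Delta\ge2$, and $\rho:=\Delta\bar p\in(0,1)$.
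\end{assumption}
This assumption holds throughout. We put $\chi=1/(1-\rho)$, also write $\bar p$ for the constant vector, and define
\[
\tau(s,u)=\Pp\bigl(u\in\Rc_{\bar p}(s)\bigr).
\]
A user $s$ is \emph{most influential} if it maximizes $f_{\bar p}(s)=\sum_u\tau(s,u)$.

Given $Q$, an \textsc{Oracle} returns at most $K$ seeds whose spread is at least $\gamma$ times the optimum, with probability at least $1-T^{-2}$. An exact oracle has $\gamma=1$.

\subsection{Online Influence Maximization under Corruption}
In round $t$, the learner activates a set $S_t$ of at most $K$ seeds. Fresh variables $\xi_e$ are drawn and shown to nobody. Active users are processed one at a time in breadth-first order. When $u$ is processed, every out-edge $e=(u,v)$ has outcome
\[
y_t(e)=\mathbf 1\{\xi_e\le p(e)+c_{u,t}\},
\]
and $v$ becomes active if $y_t(e)=1$. The learner observes all these outcomes, which is edge semi-bandit feedback. The shifts must keep all probabilities in $[0,1]$ and satisfy $\sum_t|c_{u,t}|\le C$ for each $u$.

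\begin{definition}[Timing]
The adversary knows $\theta$, the algorithm, the history and $S_t$. A \emph{reactive} adversary chooses $c_{u,t}$ when $u$ is processed, before the outcomes of its out-edges, and $c_{u,t}=0$ if $u$ stays inactive. A \emph{committed} adversary chooses all $c_{u,t}$ before the cascade and pays for inactive users too.
\end{definition}

The learner knows $\G$, $\bar p$, $T\ge3$ and $C\in[1,T]$. As in \cite{cheng}, regret is measured with the uncorrupted probabilities:
\[
R^\gamma(T)=T\max_{|S|\le K}f_P(S)-\frac1\gamma\,\E\sum_{t=1}^Tf_P(S_t),\qquad R(T)=R^1(T).
\]
The minimax regret of a network is
\[
R^*(\G)=\sup_{(x_e)}\ \inf_{\text{algorithms}}\ \sup_{\theta,\ \text{reactive adversaries}}R(T).
\]
Algorithms may be randomized and computationally unbounded.

\section{A Hiding Attack and a Probing Solution}\label{sec:method}
We first describe the attack informally. Suppose two candidate parameters differ by $\delta$ on the out-edges of some users. Under the larger parameter, each such user subtracts $\delta$ during its first $C/\delta$ activations. If the learner keeps seeding $s$, user $u$ can do this for about $C/(\delta\tau(s,u))$ rounds. It conceals about $\delta\tau(s,u)$ of spread per round, and hence $\min\{C,T\delta\tau(s,u)\}$ in total. The learner can instead seed $u$ directly. It then needs $C/\delta$ rounds to exhaust the budget and $1/\delta^2$ more to detect the difference.

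\begin{definition}\label{def:psi}
For $\delta\in(0,1]$, the \emph{hidden spread} of $s$ and the \emph{probing cost} are
\[
H_s(\delta)=\sum_{u\in\mathcal V}\min\{C,\,T\delta\,\tau(s,u)\},\qquad N(\delta)=\frac C\delta+\frac1{\delta^2}.
\]
Let $\Psi_s=\min_{0<\delta\le1}\{H_s(\delta)+N(\delta)\}$ and $\Psi=\max_s\Psi_s$.
\end{definition}

Algorithm~\ref{alg}, Probe-and-Truncate IMLinUCB, balances these two costs. It first probes at most $d$ edges to learn all probabilities within $O(d\delta)$. Afterwards, it learns only from the users in
\[
\mathcal A(S)=\{u:\ T\delta\,\tau(s,u)\ge C\text{ for some }s\in S\}.
\]
It changes its seeds rarely, because each change can bring unspent budgets into range.

\begin{algorithm}[ht]
\caption{PT-IMLinUCB (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\G$, features, $K$, \textsc{Oracle}, parameters $\delta,L,\lambda,\beta$.
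\STATE Choose edges $e_1,\dots,e_{d'}$, $d'\le d$, such that every $x_e=\sum_ia_{e,i}x_{e_i}$ with $|a_{e,i}|\le1$.
\STATE For each $i$, seed the tail of $e_i$ for $n_0=\lceil N(\delta)\log T\rceil$ rounds. Let $\bar y_i$ be the mean outcome of $e_i$ in these rounds.
\STATE Set $U_0(e)=\sum_ia_{e,i}\bar y_i+2d\delta$, $M=I$ and $b=0$.
\FOR{each epoch}
\STATE Set $\bar M=M$, $\hat\theta=M^{-1}b$, $w_e=\|x_e\|_{\bar M^{-1}}$ and $\omega_e=\min\{1,\lambda/w_e\}$, with $\omega_e=1$ if $w_e=0$.
\STATE Let $U(e)$ be $\min\{U_0(e),\,x_e^\top\hat\theta+\beta w_e\}$, clipped to $[0,\bar p]$. Let $S=\textsc{Oracle}(U)$.
\REPEAT
\STATE Play $S$. \emph{Record} the out-edges of the first $L$ users of $\mathcal A(S)$ to be processed.
\STATE For each recorded $e$, add $\omega_ex_ex_e^\top$ to $M$ and $\omega_ex_ey_t(e)$ to $b$.
\UNTIL{the sum of $\omega_ew_e^2$ over the records of this epoch is at least $1$}
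\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The edges in line 2 exist. By Cramer's rule, it suffices to take features that form a basis of maximum volume for the span of all features \cite{awerbuch}.
\end{remark}

\section{Theoretical Analysis}\label{sec:analysis}
We begin with elementary facts about subcritical cascades.

\begin{lemma}\label{lem:basic}
Let $0\le Q\le Q'\le\bar p$ and $|S|\le K$.
\begin{enumerate}
\item[(a)] $f_Q(s)\le\chi$. The expected number of users of $\Rc_Q(s)$ that are not reachable within $h$ live steps is at most $\chi\rho^{h+1}$.
\item[(b)] $f_{Q'}(S)-f_Q(S)\le\chi\,\E\sum_{e\text{ out of }\Rc_Q(S)}(Q'(e)-Q(e))$, where the sum is over edges whose tail is in $\Rc_Q(S)$.
\item[(c)] If $Q'(e)-Q(e)\ge\eta$ for some out-edge $e$ of $v$, then $f_{Q'}(v)-f_Q(v)\ge(1-\rho)\eta$.
\item[(d)] There is a positive integer $L=O(\log T)$, independent of $\G$, $Q$ and $S$, with $\E\bigl[|\Rc_Q(S)|\,\mathbf 1\{|\Rc_Q(S)|>L\}\bigr]\le1/T$.
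\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

The attack needs probing to be costly. In a general graph, many users may tie for the largest spread, and the learner could probe through them for free. The next lemma breaks all ties at once while changing each probability only slightly.

\begin{lemma}[Leveling]\label{lem:level}
Let $\G$ have an edge, let $s$ be most influential, and let $0<\epsilon\le1/2$. There are numbers $\pi_u\in[(1-\epsilon)\bar p,\bar p]$ such that $Q(u,v)=\pi_u$ satisfies
\[
f_Q(s)-f_Q(v)\ \ge\ \mu:=\epsilon\bar p(1-\rho)^2/2\qquad\text{for all }v\ne s.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
There are $c,T_0>0$, depending only on $\Delta,\bar p,K$, with the following property. Let $T\ge T_0$ and $1\le C\le T$. Let $\G$ have an edge and in- and out-degrees at most $\Delta$, and let $s$ be most influential. On $2K$ disjoint copies of $\G$, there are features in $\mathbb R^2$ such that every algorithm has
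\[
R(T)\ \ge\ c\Bigl(\sqrt T+\frac{\Psi_s}{\log^2T}\Bigr)
\]
for some $\theta$ and some reactive adversary. Each corrupted user subtracts a fixed amount during a fixed number of its first activations, and is honest afterwards.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For the upper bound, pick a minimizer $\delta_s$ in Definition~\ref{def:psi} for each $s$, and let $\delta=\min_s\delta_s$. Since each $H_s$ is nondecreasing, both $H:=\max_sH_s(\delta)$ and $N(\delta)$ are at most $\Psi$. Take $L$ from Lemma~\ref{lem:basic}(d) and set
\begin{equation}\label{eq:par}
\begin{gathered}
D=\Delta L,\qquad J=1+d\log_2(1+TD/d),\qquad Z=JK\Delta H,\\
\lambda=\sqrt d/Z,\qquad \beta=1+\sqrt d+\sqrt{d\log(1+TD/d)+2\log T}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, for $1\le C\le T$ and every reactive adversary, PT-IMLinUCB with these parameters has
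\[
\gamma R^\gamma(T)\le O\bigl(d\sqrt T\log^{3/2}T+d^2\,\Psi\log^{5/2}T\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Together, the two theorems give the best guarantee that does not depend on the network.

\begin{theorem}\label{thm:rate}
Let $d\ge2$, $T\ge T_0$, $1\le C\le T$ and $r=\log\Delta/\log(1/\bar p)\in(0,1)$. Under Assumption~\ref{ass:main} and reactive corruption,
\[
\sup_{\G}R^*(\G)=\tilde\Theta\Bigl(\sqrt T+\bigl(C^{1-r}T^r\bigr)^{\frac2{2+r}}+\bigl(CT^r\bigr)^{\frac1{1+r}}\Bigr),
\]
where $\G$ ranges over graphs of out-degree at most $\Delta$. The lower bound holds on a forest with $O(T^r)$ users.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

\begin{remark}
For $C=T^a$ with $0\le a\le1$, regret $\tilde O(\sqrt T)$ is attainable on all these networks if and only if
\[
a\le\min\Bigl\{\frac{1-r}2,\ \frac{2-3r}{4-4r}\Bigr\}.
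\]
The right side is negative exactly when $r>2/3$, that is, when $\bar p>\Delta^{-3/2}$. In that range, even $C=1$ forces regret $\tilde\Omega(T^{2r/(2+r)})$. For $C=\sqrt T$, the exponent is $(1+2r)/(2+2r)$, which exceeds $1/2$ for every $r$. Since the hard forest has $O(T^r)$ users, allowing powers of $\log n$ changes none of this.
\end{remark}

The last theorem shows that these exponents are caused by the timing.

\begin{theorem}\label{thm:commit}
Under Assumption~\ref{ass:main}, for $1\le C\le T$, a variant of PT-IMLinUCB satisfies
\[
\gamma R^\gamma(T)\le O\bigl(d\sqrt T\log^{3/2}T+d^2\,C\log^{7/2}T\bigr)
\]
against every committed adversary.
\end{theorem}
\begin{proof}See Appendix~\ref{app:commit}.\end{proof}

\section{Examples}\label{sec:examples}
In this section, corruption is reactive and $d\ge2$.

\subsection{Trees}
Complete trees show that one topological factor in \eqref{eq:source} must remain.

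\begin{corollary}\label{cor:Ec}
Let $\G_h$ consist of $2K$ complete $\Delta$-ary out-trees of depth $h$, so that $n$ and $E^c$ are $\Theta(\Delta^h)$. Every seed set has spread at most $K\chi$. Nevertheless, for large $h$, $T=\lceil(\Delta/\bar p)^{2h}\rceil$ and $C=\sqrt T$,
\[
R^*(\G_h)=\Omega\Bigl(\frac{E^c}{\log^2n}\,(\sqrt T+C)\Bigr).
\]
\end{corollary}
\begin{proof}
The root $s$ of a tree is most influential. If $\delta\le\Delta^{-h}$, then $N(\delta)\ge C\Delta^h$. Otherwise $T\delta\bar p^h\ge C$, and the leaves give $H_s(\delta)\ge C\Delta^h$. Thus $\Psi_s\ge C\Delta^h$. Apply Theorem~\ref{thm:lower} and note that $\log T=O(\log n)$.
\end{proof}

Table~\ref{tab} evaluates Theorem~\ref{thm:rate} for $\Delta=4$. Under committed corruption, regret $\tilde O(\sqrt T)$ is attainable in every cell.

\begin{table}[ht]
\centering
\caption{Exponent of $T$ in the minimax regret for $\Delta=4$}\label{tab}
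\begin{tabular}{ccccc}
\toprule
$\bar p$ & $r$ & $C=1$ & $C=T^{1/4}$ & $C=T^{1/2}$\\
\midrule
$1/16$ & $0.500$ & $0.500$ & $0.500$ & $0.667$\\
$1/8$ & $0.667$ & $0.500$ & $0.563$ & $0.700$\\
$1/5$ & $0.861$ & $0.602$ & $0.626$ & $0.731$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Vertex-Transitive Graphs}
In a finite vertex-transitive graph with an edge, in- and out-degrees agree, every user is most influential, and $\Psi_s=\Psi$. For $T\ge T_0$, the minimax regret on $2K$ disjoint copies is therefore $\tilde\Theta(\sqrt T+\Psi)$.

\subsection{Graphs of Polynomial Growth}
Suppose that the number of users within $h$ steps of any user is bounded by a fixed polynomial in $h$, as in a grid. Take $\delta=1$ and $h=O(\log T)$ with $\chi\rho^{h+1}\le1/T$. Lemma~\ref{lem:basic}(a) then gives $\Psi\le C\,\mathrm{polylog}\,T$. The additive rate thus survives on such graphs, whatever their size.

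\section{Conclusion and Discussion}\label{sec:conclusion}
On bounded-degree subcritical networks, the bound of \cite{cheng} can be made independent of the network when corruption is committed. When corruption is reactive, removing the network costs a larger power of $T$ or $C$, and we have determined that power.

Several questions remain open. We have not optimized the logarithms or the dependence on $d$, $K$ and $1-\rho$, and our algorithm needs to know $C$. For an individual irregular graph, the lower bound uses a most influential user while the upper bound uses the worst user, so the two may differ. Our lower bounds concern unscaled regret, and we do not treat $\Delta\bar p\ge1$.

\appendix
\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(a) The expected number of live simple paths of length $j$ from $s$ is at most $\rho^j$. Sum over $j\ge0$ or over $j>h$.

(b) Condition on $\Rc=\Rc_Q(S)$ and on the variables of all edges with tail in $\Rc$. The other variables remain independent and uniform. Take a $Q'$-live path from $S$ to a user outside $\Rc$. It leaves $\Rc$ for the last time through an edge that is $Q'$-live but not $Q$-live. Afterwards, it uses only edges with tail outside $\Rc$. By (a), each such exit edge accounts for at most $\chi$ users in conditional expectation. Finally, the probability that $e=(u,v)$ has $u\in\Rc$ and $Q(e)<\xi_e\le Q'(e)$ is $\Pp(u\in\Rc)(Q'(e)-Q(e))$.

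(c) With probability at least $\eta(1-\bar p)^{\Delta-1}\ge\eta(1-\rho)$, edge $e$ is $Q'$-live but not $Q$-live, and no other out-edge of $v$ is $\bar p$-live. Then $\Rc_Q(v)=\{v\}\subsetneq\Rc_{Q'}(v)$.

(d) If $|\Rc_Q(S)|>j$, the first $j$ users in a breadth-first search have more than $j-K$ live out-edges. With $V\sim\mathrm{Bin}(j\Delta,\bar p)$,
\[
\Pp(|\Rc_Q(S)|>j)\le\Pp(V>j-K)\le\rho^{j-K}\,\E\rho^{-V}\le\rho^{-K}(\rho e^{1-\rho})^j.
\]
Since $\rho e^{1-\rho}<1$, the tail is geometric and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}
Let $F=f_{\bar p}(s)\ge1+\bar p$ and $a=\epsilon\bar p(1-\rho)/2$. Fix $\pi_s=\bar p$. Consider the map that sends each $\pi_v$, $v\ne s$, to $\pi_v+F-a-f_Q(v)$, clipped to $[(1-\epsilon)\bar p,\bar p]$. It is a continuous map of a cube into itself, so it has a fixed point by Brouwer's theorem. At this point, for $v\ne s$,
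\[
f_Q(v)>F-a\ \Rightarrow\ \pi_v=(1-\epsilon)\bar p,\qquad f_Q(v)<F-a\ \Rightarrow\ \pi_v=\bar p.
\]
The first case is impossible. If $v$ has an out-edge, Lemma~\ref{lem:basic}(c) would give $f_Q(v)\le f_{\bar p}(v)-2a\le F-2a$. If it has none, then $f_Q(v)=1\le F-a$. Hence $f_Q(v)\le F-a$ for all $v\ne s$, with equality when $\pi_v<\bar p$.

It remains to show that $s$ loses less than $a$. Put $\ell(v)=\E|\Rc_{\bar p}(v)\setminus\Rc_Q(v)|$ and $\ell^*=\max_v\ell(v)$. If $\pi_v<\bar p$, then $\ell(v)=f_{\bar p}(v)-(F-a)\le a$.

Now let $\pi_v=\bar p$, which includes $v=s$. Every $\bar p$-live out-edge of $v$ is $Q$-live. So each user in $\Rc_{\bar p}(v)\setminus\Rc_Q(v)$ belongs to $\Rc_{\bar p}(v')\setminus\Rc_Q(v')$ for some live edge $(v,v')$. The latter set does not depend on edges entering $v'$. Therefore $\ell(v)\le\sum_{(v,v')\in\mathcal E}\bar p\,\ell(v')\le\rho\ell^*$.

It follows that $\ell^*\le\max\{a,\rho\ell^*\}$, so $\ell^*\le a$ and $\ell(s)\le\rho a$. Thus $f_Q(s)-f_Q(v)\ge(1-\rho)a=\mu$. \qed

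\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Construction.} Take $Q$, $\pi$ and $\mu$ from Lemma~\ref{lem:level}. Let $W\subseteq\mathcal V$ and $0<\eta\le\bar p/2$, and let $k\ge0$ be an integer with $k\eta\le C$. Obtain $Q^-$ from $Q$ by subtracting $\eta$ on all out-edges of users in $W$.

Split the $2K$ copies into two groups of $K$, labeled $+1$ and $-1$. An out-edge of user $u$ in group $\sigma'$ has feature
\[
x_e=\sqrt2\,(\pi_u,0)\quad\text{if }u\notin W,\qquad
x_e=\sqrt2\,(\pi_u-\eta/2,\ \sigma'\eta/2)\quad\text{if }u\in W.
\]
\emph{Environment $\sigma\in\{+1,-1\}$} has $\theta=(1,\sigma)/\sqrt2$. Group $\sigma$ then has probabilities $Q$, and the other group has $Q^-$. Since $\|x_e\|_2\le\sqrt2\bar p\le1$, Assumption~\ref{ass:main} holds. Each $W$-user in group $\sigma$ applies the shift $-\eta$ at its first $k$ activations. We also use a reference \emph{environment $0$}, in which all copies have probabilities $Q^-$ and nobody is corrupted. It serves only for comparison and need not be linear.

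Call the copies of $s$ \emph{roots}. A round is a \emph{probe} unless $S_t$ consists of exactly $K$ roots. We need two auxiliary lemmas.

\begin{lemma}[Testing]\label{lem:test}
Suppose $f_Q(s)-f_{Q^-}(s)\ge g>0$. Let $T'\le T$ and $N'$ be positive integers. Stop after round $T'$ or after the $N'$-th probe, whichever comes first. Let $X$ count the activations of $W$-users up to then, in all copies, omitting the first $k$ activations of each user. If $\E_0X\le\bar p/(32\Delta\eta^2)$, then in one of the environments $\pm1$,
\[
R(T)\ge\tfrac18\min\bigl\{\mu N',\ \min\{\mu,g\}\,T'\bigr\}.
\]
\end{lemma}
\begin{proof}
Let $\Pp_\sigma$ be the law of the stopped transcript. Given the past, an outcome has the same law in environments $0$ and $\sigma$, unless its tail is a $W$-user of group $\sigma$ beyond its first $k$ activations. In that case, the means are $\pi_u-\eta$ and $\pi_u\in[\bar p/2,1/2]$. Their divergence is at most $\eta^2/(\pi_u(1-\pi_u))\le4\eta^2/\bar p$. The chain rule gives
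\[
\mathrm{KL}(\Pp_0\|\Pp_\sigma)\le\frac{4\Delta\eta^2}{\bar p}\,\E_0X\le\frac18.
\]
By Pinsker's inequality, the total variation distance is at most $1/4$.

In environment $\sigma$, no user has spread above $f_Q(s)$. By subadditivity, the roots of group $\sigma$ are optimal, with spread $Kf_Q(s)$. A probe contains a non-root or has fewer than $K$ seeds, so it costs at least $\mu$ in both environments. Any other round contains a root of some group, and costs at least $g$ in the opposite environment.

Let $Y_\sigma$ be the regret of the stopped sequence of seed sets, evaluated in environment $\sigma$. Let $y$ be the minimum in the statement. Every transcript has $Y_{+1}+Y_{-1}\ge y$. So some $\sigma$ has $\Pp_0(Y_\sigma\ge y/2)\ge1/2$, and hence $\Pp_\sigma(Y_\sigma\ge y/2)\ge1/4$. Later rounds have nonnegative regret.
\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
Let $h=\lceil\log(\chi T)/\log(1/\rho)\rceil$ and use $\epsilon=1/(2h)$ in Lemma~\ref{lem:level}. For $q>0$, set
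\[
W=\{u:\tau(s,u)\le q/\bar p\},\qquad \phi(q)=\sum_{v\ne s:\ \tau(s,v)\le q}\tau(s,v).
\]
Then $f_Q(s)-f_{Q^-}(s)\ge\frac12\eta(1-\rho)\bigl(\phi(q)-1/T\bigr)$.
\end{lemma}
\begin{proof}
Fix $v\ne s$ with $\tau(s,v)\le q$. Every edge $(u,v)$ satisfies $\tau(s,v)\ge\bar p\,\tau(s,u)$, so all in-neighbors of $v$ lie in $W$.

Condition on the variables of the edges that do not enter $v$. Let $I$ be the set of in-edges of $v$ whose tails are reachable from $s$ by a $Q$-live path avoiding $v$. Suppose $I\ne\emptyset$ and fix $e\in I$. Since $|I|\le\Delta$, with probability at least $\eta(1-\rho)$ the edge $e$ is $Q$-live but not $Q^-$-live, and no other edge of $I$ is $Q$-live. Then $v\in\Rc_Q(s)\setminus\Rc_{Q^-}(s)$. As $v\in\Rc_Q(s)$ implies $I\ne\emptyset$,
\[
\Pp\bigl(v\in\Rc_Q(s)\setminus\Rc_{Q^-}(s)\bigr)\ge\eta(1-\rho)\,\Pp\bigl(v\in\Rc_Q(s)\bigr).
\]
Given the set of $\bar p$-live edges, each of them is $Q$-live independently with probability at least $1-\epsilon$. A path of at most $h$ such edges is therefore $Q$-live with probability at least $1/2$. So $\Pp(v\in\Rc_Q(s))$ is at least half the probability that $v$ is within $h$ steps of $s$ along $\bar p$-live edges. Sum over $v$ and use Lemma~\ref{lem:basic}(a) with $\chi\rho^{h+1}\le1/T$.
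\end{proof}

We now prove the two terms of the theorem separately. Choosing the construction with the larger bound gives their sum, up to a factor of two.

\emph{Step 1: the term $\sqrt T$.} Take $\epsilon=1/2$, $W=\{s\}$, $k=0$, $T'=N'=T$ and $\eta=\sqrt{\bar p/(32\Delta K\chi T)}$. For large $T$, $\eta\le\bar p/2$. Lemma~\ref{lem:basic}(a) gives $\E_0X\le K\chi T$. Since $s$ has an out-edge, Lemma~\ref{lem:basic}(c) allows $g=(1-\rho)\eta$. Lemma~\ref{lem:test} yields $R(T)=\Omega(\sqrt T)$.

\emph{Step 2: choice of $\delta$.} We have $N(1)=C+1\le2H_s(1)$, and $N(\delta)\to\infty$ as $\delta\to0$. So some $\delta\in(0,1]$ satisfies $N(\delta)=2H_s(\delta)$. Write $H_*=H_s(\delta)$, so that $\Psi_s\le3H_*$. By Step 1, we may assume $H_*\ge\sqrt T$. Since $N(\delta)\le2(C/\delta)^2$, this gives $C/\delta\ge T^{1/4}$.

\emph{Step 3: choice of $q$.} The term $u=s$ of $H_*$ is at most $1/\bar p$ times the term of an out-neighbor of $s$. Hence the terms with $u\ne s$ sum to at least $\bar pH_*/2$.

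Let $q_j=2^jC/(T\delta)$ for $0\le j\le\lceil\log_2T\rceil$. The last of these is at least $1$. If $j$ is the least index with $\tau(s,v)\le q_j$, then
\[
\min\{C,T\delta\tau(s,v)\}\le2C\tau(s,v)/q_j.
\]
For $j=0$ this follows from the second entry of the minimum, and for $j>0$ from the first. Summing over $v\ne s$, we find some $q=q_j$ with
\begin{equation}\label{eq:level}
\frac{C\phi(q)}q\ge\frac{\bar pH_*}{4(2+\log_2T)}.
\end{equation}
For large $T$, the right side is at least $2$. As $C/q\le T$, we get $\phi(q)\ge2/T$.

\emph{Step 4: parameters.} Take $\epsilon$ and $W$ from Lemma~\ref{lem:gap}, so that $\mu=\Omega(1/\log T)$. Let $c_0=\min\{\bar p/48,\sqrt{\bar p/(96\Delta K\chi)}\}$ and
\[
\eta=c_0\delta,\qquad k=\Bigl\lfloor\frac C\eta\Bigr\rfloor,\qquad T'=\Bigl\lceil\frac C{q\delta}\Bigr\rceil,\qquad N'=\Bigl\lceil\max\Bigl\{\frac C\delta,\frac1{\delta^2}\Bigr\}\Bigr\rceil.
\]
Then $T'\le T$, $N'\ge H_*$ and $k\ge24C/(\bar p\delta)\ge T^{1/4}$. By Lemma~\ref{lem:gap}, we may take $g=\eta(1-\rho)\phi(q)/4$. This is at most $1$ because $\phi(q)\le\chi$.

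\emph{Step 5: few budgets run out.} Work in environment $0$. For a $W$-user $u$ in any copy, let $X_u$ count its activations in probes and $X'_u$ its other activations, up to the stopping time. Then
\[
X\le\sum_u(X_u-k/2)_++\sum_u(X'_u-k/2)_+.
\]
If $C/\delta\ge1/\delta^2$, then $X_u\le N'\le k/2$ and the first sum vanishes. Otherwise $N'\le2/\delta^2$. Each probe activates at most $K\chi$ users in conditional expectation, so the first sum has mean at most $2K\chi/\delta^2$.

In a round that is not a probe, $u$ is activated with conditional probability at most $\tau_u:=\tau(s,u)$. Thus $X'_u$ is stochastically dominated by $V\sim\mathrm{Bin}(T',\tau_u)$. Since $u\in W$, we have $T'\tau_u\le C/(\bar p\delta)+1\le k/12$. With $V'\sim\mathrm{Bin}(T'-1,\tau_u)$ and Markov's inequality for $2^{V'}$,
\[
\E(V-k/2)_+\le\E\bigl[V\mathbf 1\{V>k/2\}\bigr]=T'\tau_u\,\Pp(V'>k/2-1)\le T\tau_u\,2^{1-k/2}e^{k/12}\le2T\tau_ue^{-k/4}.
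\]
The second sum therefore has mean at most $4K\chi Te^{-k/4}$, which is at most $1$ for large $T$. Altogether,
\[
\E_0X\le3K\chi/\delta^2\le\bar p/(32\Delta\eta^2).
\]

\emph{Step 6: conclusion.} Since $\mu,g\le1$, we have $\min\{\mu,g\}\ge\mu g$. By \eqref{eq:level},
\[
gT'\ge\frac{c_0(1-\rho)}4\cdot\frac{C\phi(q)}q=\Omega\Bigl(\frac{H_*}{\log T}\Bigr).
\]
Lemma~\ref{lem:test} gives $R(T)\ge\frac\mu8\min\{N',gT'\}=\Omega(\Psi_s/\log^2T)$. Each requirement that $T$ be large involved only $\Delta$, $\bar p$ and $K$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Each round has scaled regret at most $K\chi$, so line 3 costs at most $K\chi dn_0$. Below, $t$ ranges over the later rounds, if there are any.

\emph{Step 1: epochs and widths.} At most $D$ edges are recorded per round, so $\det M\le(1+TD/d)^d$ throughout. For a positive semidefinite matrix $A$, we have $\det(I+A)\ge1+\operatorname{tr}A$. By the stopping rule, each completed epoch thus at least doubles $\det M$. Hence there are at most $J$ epochs.

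The last rounds of the epochs contain at most $JD$ records, each with $w_e\le1$. The other records satisfy $\sum\omega_ew_e^2\le J$. Apply the Cauchy--Schwarz inequality to those with $\omega_e=1$, and use $w_e=\omega_ew_e^2/\lambda$ for the rest. This gives
\begin{equation}\label{eq:width}
\sum_{\text{records}}w_e\le\sqrt{TDJ}+J/\lambda+JD.
\end{equation}

\emph{Step 2: recorded corruption.} The definitions of $\mathcal A(S)$ and $H$ give
\begin{equation}\label{eq:A}
C|\mathcal A(S)|\le KH,\qquad
\Pp\bigl(\Rc_P(S)\not\subseteq\mathcal A(S)\bigr)\le\sum_{s\in S}\sum_{u\notin\mathcal A(S)}\tau(s,u)\le\frac{KH}{T\delta}.
\end{equation}
Let $\kappa_t$ be the sum of $|c_{u,t}|$ over the edges $(u,v)$ recorded in round $t$. Within one epoch, $\sum_t\kappa_t\le\Delta C|\mathcal A(S)|$. Hence $\sum_t\kappa_t\le Z$ always. We use only the weaker facts
\begin{equation}\label{eq:Z}
\E\sum_t\kappa_t\le Z,\qquad \Pp\Bigl(\sum_t\kappa_t>Z\Bigr)\le\frac1T.
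\end{equation}

\emph{Step 3: confidence bounds.} Corruption moves the average conditional mean of $\bar y_i$ by at most $C/n_0\le\delta$. By the Azuma--Hoeffding inequality, $\bar y_i$ deviates from this average by more than $\delta$ with probability at most $2e^{-2n_0\delta^2}\le2/T^2$. So, with probability at least $1-2d/T^2$, all edges satisfy $0\le U_0(e)-p(e)\le4d\delta$.

Next we use \cite[Theorem~1]{abbasi}. It states that, if $z_i\in\mathbb R^d$ are predictable, $\zeta_i$ are conditionally $1$-sub-Gaussian, and $M_j=I+\sum_{i\le j}z_iz_i^\top$, then with probability at least $1-1/T$,
\[
\Bigl\|\sum_{i\le j}z_i\zeta_i\Bigr\|_{M_j^{-1}}^2\le\log\det M_j+2\log T\qquad\text{for all }j.
\]
Apply it to the records in order, with $z=\sqrt{\omega_e}\,x_e$ and $\zeta=\sqrt{\omega_e}\,(y_t(e)-p(e)-c_{u,t})$. This is valid because the decision to record an edge, its weight and its shift all precede its outcome. At the start of an epoch, summing over earlier records,
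\[
M(\hat\theta-\theta)=-\theta+\sum z\zeta+\sum\omega_ex_ec_{u,t}.
\]
Every earlier record has $\omega_e\|x_e\|_{M^{-1}}\le\lambda$, because $M$ dominates the matrix $\bar M$ that defined its weight. If $\sum_t\kappa_t\le Z$, the last sum thus has $M^{-1}$-norm at most $\lambda Z=\sqrt d$. So, with probability at least $1-2/T$, we have $\|\hat\theta-\theta\|_{\bar M}\le\beta$ in all epochs.

Let $\mathcal I_t$ be the event that the current oracle call succeeded and that
\[
0\le U(e)-p(e)\le\min\{1,\ 4d\delta,\ 2\beta w_e\}\qquad\text{for all }e.
\]
It is determined before the cascade of round $t$, and it fails with probability at most $(2d+3)/T$.

\emph{Step 4: comparison with the uncorrupted cascade.} Let $\E_t$ and $\Pp_t$ condition on the past and on $S_t$. Build $\Rc=\Rc_P(S_t)$ from the variables $\xi_e$ of round $t$. On $\mathcal I_t$, monotonicity, the oracle guarantee and Lemma~\ref{lem:basic}(b) give
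\[
\gamma\max_{|S|\le K}f_P(S)-f_P(S_t)\le f_U(S_t)-f_P(S_t)\le\chi\,\E_t\sum_{e\text{ out of }\Rc}(U(e)-p(e)).
\]
The learner sees the corrupted cascade, so we must relate this sum to the records. Call an edge \emph{flipped} if $y_t(e)\ne\mathbf 1\{\xi_e\le p(e)\}$. An edge about to be recorded is flipped with conditional probability $|c_{u,t}|$. Hence $\Pp_t(\text{some recorded edge is flipped})\le\E_t\kappa_t$.

Suppose that no recorded edge is flipped, that $|\Rc|\le L$, and that $\Rc\subseteq\mathcal A(S_t)$. By induction on the processing order, every processed user lies in $\Rc$, is recorded, and has its uncorrupted outcomes. The records are then exactly the edges with tail in $\Rc$.

There are three exceptional cases. The case $|\Rc|>L$ contributes at most $\Delta/T$, by Lemma~\ref{lem:basic}(d). When $|\Rc|\le L$, the sum has at most $D$ terms. A flipped record then contributes at most $D\,\E_t\kappa_t$, and the case $\Rc\not\subseteq\mathcal A(S_t)$ at most $4d\delta D\cdot KH/(T\delta)$, by \eqref{eq:A}. Thus, on $\mathcal I_t$,
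\[
\E_t\sum_{e\text{ out of }\Rc}(U(e)-p(e))\le2\beta\,\E_t\sum_{e\text{ recorded}}w_e+\frac\Delta T+D\,\E_t\kappa_t+\frac{4dDKH}T.
\]

\emph{Step 5: summation.} Using \eqref{eq:width} and \eqref{eq:Z},
\begin{equation}\label{eq:final}
R^\gamma(T)\le K\chi(dn_0+2d+3)+\frac\chi\gamma\Bigl[2\beta\Bigl(\sqrt{TDJ}+\frac{JZ}{\sqrt d}+JD\Bigr)+\Delta+DZ+4dDKH\Bigr].
\end{equation}
Here $D=O(\log T)$, $J=O(d\log T)$, $\beta=O(\sqrt{d\log T})$, $Z=O(d\Psi\log T)$ and $n_0=O(\Psi\log T)$. Since $\Psi\ge1$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Let $A=C^{1-r}T^r$, $\delta_1=A^{-1/(2+r)}$ and $\delta_2=(C/T)^{r/(1+r)}$. Then
\[
A\delta_1^r=\delta_1^{-2}=(C^{1-r}T^r)^{\frac2{2+r}},\qquad A\delta_2^r=C/\delta_2=(CT^r)^{\frac1{1+r}}.
\]
Let $\Gamma$ be the larger of these two values, and let $\delta_*=\max\{\delta_1,\delta_2\}\in[C/T,1]$. Put $z=T\delta_*/C\in[1,T]$. We have $Cz^r=A\delta_*^r=\Gamma$ and $\Gamma\le N(\delta_*)\le2\Gamma$. Let $h=\lfloor\log_{1/\bar p}z\rfloor$, so that
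\[
z\bar p^{\,h+1}<1\le z\bar p^{\,h},\qquad z^r/\Delta\le\Delta^h\le z^r.
\]

\emph{Upper bound.} In any graph of out-degree at most $\Delta$, at most $2\Delta^h$ users lie within $h$ steps of $s$. Apply Lemma~\ref{lem:basic}(a) to the others:
\[
H_s(\delta_*)\le2C\Delta^h+Cz\chi\rho^{h+1}\le(2+\chi\Delta)\,C\Delta^h\le(2+\chi\Delta)\Gamma.
\]
So $\Psi=O(\Gamma)$, and Theorem~\ref{thm:upper} applies with an exact oracle.

\emph{Lower bound.} Take the complete $\Delta$-ary out-tree of depth $\lceil\log_{1/\bar p}T\rceil\ge h$. It has $O(T^r)$ users, and its root $s$ is most influential. Each of the $\Delta^h$ users at depth $h$ contributes $C$ to $H_s(\delta_*)$. Hence $H_s(\delta)\ge\Gamma/\Delta$ for $\delta\ge\delta_*$, while $N(\delta)\ge\Gamma$ for $\delta\le\delta_*$. So $\Psi_s\ge\Gamma/\Delta$. Apply Theorem~\ref{thm:lower}, padding the features with zeros if $d>2$. \qed

\subsection{Proof of Theorem~\ref{thm:commit}}\label{app:commit}
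Skip lines 2--3 of Algorithm~\ref{alg}, and set $U_0=+\infty$ and $\mathcal A(S)=\mathcal V$. In \eqref{eq:par}, replace $Z$ by
\[
Z=2Z_0+D\log T,\qquad Z_0=JK\chi\Delta(D+1)C.
\]
We verify \eqref{eq:Z}. Let $\E'_t$ condition on the past, on $S_t$ and on the committed shifts of round $t$. Define
\[
a_t=\sum_u\Pp\bigl(u\in\Rc_P(S_t)\mid S_t\bigr)\,|c_{u,t}|.
\]
The active set equals $\Rc_P(S_t)$ unless some edge $e=(u,v)$ with $u\in\Rc_P(S_t)$ has $\xi_e$ between $p(e)$ and $p(e)+c_{u,t}$. Because the shifts are already fixed, this has conditional probability at most $\Delta a_t$. We always have $\kappa_t\le D$, since a valid shift on an edge has absolute value at most $1$. Therefore
\[
\E'_t\kappa_t\le\Delta a_t+D\Delta a_t.
\]
During an epoch, the seed set $S$ is fixed, so the $a_t$ sum to at most $Cf_P(S)\le CK\chi$. Hence $\sum_t\E'_t\kappa_t\le Z_0$ always, which gives the first part of \eqref{eq:Z}.

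Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\bigl(\sum_t(\kappa_t-2\E'_t\kappa_t)/D\bigr)$ is a supermartingale. Markov's inequality gives the second part of \eqref{eq:Z}.

Steps 1 and 3--5 of Appendix~\ref{app:upper} now apply, with $4d\delta$ dropped from the event $\mathcal I_t$. That bound was used only when $\Rc\not\subseteq\mathcal A(S_t)$, which can no longer happen. We obtain \eqref{eq:final} without the terms $dn_0$ and $4dDKH$. Substituting $Z=O(dC\log^2T)$ finishes the proof. \qed

\end{document}
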